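\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\dF}{\delta_{\mathrm{F}}}
\newcommand{\dD}{\delta_{\mathrm{D}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A Second Moment Proof of the Latency Lower Bound for Finite Horizon
Quickest Change Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The lower bound of Huang and Veeravalli on the latency of change detection over
a finite horizon is revisited. A short proof is given, in which the
Cauchy--Schwarz inequality is applied once and the result is summed over the
change-points. No window is selected, no likelihood ratio is truncated, and no
limit theorem or upper bound on the latency is used. An explicit inequality is
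obtained for every horizon, and the asymptotic bound follows from it by taking
logarithms. With H\"older's inequality in place of Cauchy--Schwarz, the same
argument yields the optimal leading constant. The bounds are evaluated in a
Gaussian example.
\end{abstract}

\section{Introduction}\label{sec:intro}

In quickest change detection (QCD), a detector watches a stream of observations
whose distribution may switch at an unknown time, and it must react promptly
while rarely raising a false alarm; see \cite{VB} for a survey. Motivated by
piecewise stationary bandits, Huang and Veeravalli \cite{HV24} introduced a
version of this problem over a horizon $T$. The detector may raise a false alarm
with probability at most $\dF$, and its delay may reach a value $d$, the
\emph{latency}, with probability at most $\dD$. Their main theorem
\cite[Theorem 3]{HV24}, restated in \cite[Theorem 1]{HV25}, says that if
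$\dF+\dD<1$, then the smallest achievable latency satisfies
\begin{equation}\label{eq:HV}
d^*\geq\left(\frac1C+o(1)\right)
\left[\log T+\log\frac1{\dF}+\log(1-\dF-\dD)+o(1)\right]
\end{equation}
as $T\to\infty$. Here $C$ is the R\'enyi divergence of order two of the
post-change distribution from the pre-change one. It follows that their
cumulative sum test with a time-varying threshold (TVT-CuSum) is order optimal.

The proof in \cite{HV24} follows a scheme familiar from Lai \cite{Lai}. One
selects a window in which a false alarm is unlikely, splits the event of stopping
there according to whether the likelihood ratio exceeds a truncation level, and
bounds the two parts separately. Removing the truncation then takes a lemma
showing that $d^*\to\infty$, the upper bound $d^*=\mathcal{O}(\log T)$, and
several coupled limits. Splitting at a truncation level is also the method of
recent converses \cite{RR,BR}. Lower bounds under a false alarm probability
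constraint appear as well in \cite{Yakir} and, for unknown distributions, in
\cite{SR,BR}, where the constant is the Kullback--Leibler (KL) divergence
$I\leq C$. Truncation can be avoided by using the data processing inequality for
the KL divergence, as in \cite{GLS}. Applied directly to the present problem,
however, that inequality gives the coefficient $(1-\dF-\dD)/I$, which falls short
of \eqref{eq:HV} when $1-\dF-\dD<I/C$.

We prove \eqref{eq:HV}, under the original hypotheses, by showing that every
detector obeys
\begin{equation}\label{eq:main}
(T-d)(1-\dF-\dD)^2\leq\dF\,d\,e^{Cd}.
\end{equation}
In \cite{HV24}, $e^{Cd}$ enters as the \emph{first} moment of a likelihood ratio
after the change, and is used to bound its tail. It is also the \emph{second}
moment of that ratio when there is no change. Hence the Cauchy--Schwarz
inequality compares detection and false alarm probabilities directly, and there
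is no parameter to tune. This comparison and its H\"older form are standard in
strong converses for coding and hypothesis testing (see, e.g., \cite{PV,BVE}).
Our contribution is the observation that, once summed over the change-points, it
replaces the whole select-and-split argument. We are not aware of an earlier
proof of \eqref{eq:HV} along these lines.

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:cusum} proves the
known guarantees of the TVT-CuSum test, which are needed only to show that the
lower bound is matched. Section~\ref{sec:lower} contains the proof of
\eqref{eq:HV} and \eqref{eq:main}. An example is worked out in
Section~\ref{sec:example}, and Section~\ref{sec:conclusion} concludes.

\section{High Probability Latency over a Finite Horizon}\label{sec:problem}

Let $f_0$ and $f_1$ be the densities of two distinct distributions with respect
to a measure $\lambda$. Under $\Pr_\nu$, where $\nu\in\mathbb{N}$, the
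observations $X_1,X_2,\dots$ are independent, and $X_n$ has density $f_0$ for
$n<\nu$ and $f_1$ for $n\geq\nu$. Under $\Pr_\infty$ they are independent with
density $f_0$. A detector is a stopping time $\tau$ of the observations. Given
$\dF,\dD\in(0,1)$ and $T,d\in\mathbb{N}$, we call the pair $(\tau,d)$
\emph{feasible} if
\begin{equation}\label{eq:feasible}
\begin{split}
&\Pr_\infty(\tau\leq T)\leq\dF,\\
&\Pr_\nu(\tau\geq\nu+d)\leq\dD\quad\text{for all }\nu\in\{1,\dots,T-d\}.
\end{split}
\end{equation}
Let $d^*=d^*(T,\dF,\dD)$ be the least $d$ occurring in a feasible pair. In
\cite{HV24} the detector is not told $T$. Everything below holds with or without
this restriction.

As in \cite{HV24}, we assume that
\begin{equation}\label{eq:C}
C\coloneqq\log\E_{f_1}\left[\frac{f_1(X)}{f_0(X)}\right]<\infty.
\end{equation}
By Jensen's inequality, $C\geq I\coloneqq\E_{f_1}[\log(f_1(X)/f_0(X))]>0$.
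Finiteness of $C$ forces $f_1=0$ almost everywhere on $\{f_0=0\}$. Thus, for
$\nu\leq n$, the joint density of $X_1,\dots,X_n$ under $\Pr_\nu$ is
$L_{\nu,n}\coloneqq\prod_{i=\nu}^{n}f_1(X_i)/f_0(X_i)$ times their joint density
under $\Pr_\infty$. That is,
\begin{equation}\label{eq:com}
\Pr_\nu(\A)=\E_\infty[L_{\nu,n}\one_{\A}]
\quad\text{for every event $\A$ determined by }X_1,\dots,X_n.
\end{equation}

\section{Guarantees for the TVT-CuSum Detector}\label{sec:cusum}

For $r>1$, put $b_n\coloneqq\zeta(r)n^r/\dF$, where
$\zeta(r)=\sum_{j\geq1}j^{-r}$. The TVT-CuSum test of \cite{HV24}, which does not
depend on $T$, is
\begin{equation}
\tau_r\coloneqq\inf\Big\{n\in\mathbb{N}:\max_{1\leq j\leq n}L_{j,n}\geq b_n\Big\}.
\end{equation}
Let $d_r$ be the least $d\in\mathbb{N}$ for which $\tau_r$ meets the second
constraint in \eqref{eq:feasible}, and define
\begin{equation}
\Lambda(\theta)\coloneqq
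\log\E_{f_1}\left[\left(\frac{f_0(X)}{f_1(X)}\right)^{\theta}\right].
\end{equation}
For $\theta\in(0,1)$, the weighted arithmetic--geometric mean inequality gives
$\int f_0^\theta f_1^{1-\theta}\,d\lambda<1$, so $\Lambda(\theta)<0$. The next
statement and its proof are condensed from \cite[Theorems 1 and 2]{HV24}. We have
added a ceiling, since $d_r$ is an integer.

\begin{theorem}[TVT-CuSum Test: False Alarms and Latency]\label{thm:upper}
For all $T\in\mathbb{N}$, $r>1$ and $\theta\in(0,1)$,
\begin{equation}\label{eq:upper}
\Pr_\infty(\tau_r\leq T)\leq\dF\qquad\text{and}\qquad
d_r\leq\left\lceil\frac{\log(1/\dD)+\theta\log b_T}{|\Lambda(\theta)|}\right\rceil.
\end{equation}
\end{theorem}

\begin{proof}
Let $\sigma_j\coloneqq\inf\{n\geq j:L_{j,n}\geq b_j\}$. By \eqref{eq:com},
$\Pr_j(\sigma_j=n)\geq b_j\Pr_\infty(\sigma_j=n)$, and summing over $n$ gives
$\Pr_\infty(\sigma_j<\infty)\leq1/b_j$. Since $b_n$ increases, $\tau_r<\infty$
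implies $\sigma_j<\infty$ for some $j$. Hence
$\Pr_\infty(\tau_r<\infty)\leq\sum_{j}1/b_j=\dF$.

Next, for $\nu+d\leq T$,
\begin{equation}
\Pr_\nu(\tau_r\geq\nu+d)\overset{(a)}{\leq}\Pr_\nu(L_{\nu,\nu+d-1}<b_T)
\overset{(b)}{\leq}b_T^{\theta}\,e^{d\Lambda(\theta)},
\end{equation}
where step $(a)$ holds because the test has not stopped at time $\nu+d-1$, and
step $(b)$ is Markov's inequality for $L_{\nu,\nu+d-1}^{-\theta}$. The right side
is at most $\dD$ when $d$ is the ceiling in \eqref{eq:upper}.
\end{proof}

\section{Second Moment Lower Bound on the High Probability Latency}
\label{sec:lower}

We now prove the main theorem. Only the setup of Section~\ref{sec:problem} is
used.

\begin{theorem}[Latency Lower Bound]\label{thm:lower}
Suppose that $\gamma\coloneqq1-\dF-\dD>0$. For every $T\in\mathbb{N}$, every
feasible pair $(\tau,d)$ satisfies \eqref{eq:main}. Consequently, as
$T\to\infty$,
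\begin{equation}\label{eq:asym}
d^*(T,\dF,\dD)\geq\left(\frac1C+o(1)\right)
\left[\log T+\log\frac1{\dF}+\log(1-\dF-\dD)\right],
\end{equation}
and so \eqref{eq:HV} holds.
\end{theorem}

\begin{proof}
We may assume $d<T$, as \eqref{eq:main} is otherwise trivial. For
$\nu\in\{1,\dots,T-d\}$, let $\A_\nu\coloneqq\{\nu\leq\tau<\nu+d\}$ and
$L\coloneqq L_{\nu,\nu+d-1}$. Then
\begin{equation}\label{eq:CS}
\gamma^2\overset{(a)}{\leq}\Pr_\nu(\A_\nu)^2
\overset{(b)}{=}\big(\E_\infty[L\one_{\A_\nu}]\big)^2
\overset{(c)}{\leq}\E_\infty[L^2]\,\Pr_\infty(\A_\nu)
\overset{(d)}{=}e^{Cd}\,\Pr_\infty(\A_\nu),
\end{equation}
where step $(a)$ holds because $\Pr_\nu(\tau<\nu)=\Pr_\infty(\tau<\nu)\leq\dF$
and $\Pr_\nu(\tau\geq\nu+d)\leq\dD$. Step $(b)$ is \eqref{eq:com}, and step $(c)$
is the Cauchy--Schwarz inequality. Step $(d)$ holds because $L$ has $d$
independent factors, each with second moment $\int f_1^2/f_0\,d\lambda=e^C$.

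At most $d$ of the events $\A_\nu$ occur at once, and none occurs unless
$\tau\leq T$, so $\sum_\nu\Pr_\infty(\A_\nu)\leq d\,\dF$. Summing \eqref{eq:CS}
over $\nu$ therefore gives $(T-d)\gamma^2\leq\dF\,d\,e^{Cd}$, which is
\eqref{eq:main}.

With $d=d^*$, this implies
\begin{equation}\label{eq:rearranged}
\frac{T\gamma}{\dF}\leq\left(\frac{\gamma}{\dF}+\frac1\gamma\right)d^*e^{Cd^*}.
\end{equation}
Hence $d^*\to\infty$ as $T\to\infty$, and taking logarithms gives
$\log(T\gamma/\dF)\leq(C+o(1))\,d^*$, which is \eqref{eq:asym}.
\end{proof}

Theorems~\ref{thm:upper} and \ref{thm:lower} show that $d^*$ and $d_r$ both have
order $\log T$, which is the order optimality established in \cite{HV24}. The
rest of this section records two by-products of the proof.

First, because \eqref{eq:main} holds at every horizon, the levels may vary with
$T$, as they do in bandit applications \cite[Remark 1]{HV25}. Suppose that
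$\log(1/\dF)=o(T)$ and $\log(1/\gamma)=o(\log T)$, and let $B$ be the bracket in
\eqref{eq:asym}, so that $B\geq(1-o(1))\log T$ and $B=o(T)$. For large $T$,
either $d^*\geq B/C$ or $d^*<B/C\leq T/2$. In the latter case \eqref{eq:main}
gives $Cd^*\geq B-\log\frac{2B}{C\gamma}=(1-o(1))B$. Thus \eqref{eq:asym} remains
true.

Second, changing the exponent in \eqref{eq:CS} gives the exact leading constant.
It agrees with the constant found in \cite{BR} for a related formulation.

\begin{corollary}\label{cor:sharp}
For fixed $\dF,\dD$ with $\dF+\dD<1$, we have $d^*=(1/I+o(1))\log T$ as
$T\to\infty$.
\end{corollary}

\begin{proof}
Fix $s\in(0,1]$ and put $C_s\coloneqq\Lambda(-s)/s$, which lies in $[I,C]$ by
Jensen's inequality. In the notation of \eqref{eq:CS},
$\E_\infty[L^{1+s}]=e^{sC_sd}$, so H\"older's inequality gives
\[
\gamma^{1+1/s}\leq\big(\E_\infty[L\one_{\A_\nu}]\big)^{1+1/s}
\leq e^{C_sd}\,\Pr_\infty(\A_\nu).
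\]
Summing over $\nu$, we find that every feasible pair satisfies
\begin{equation}\label{eq:holder}
(T-d)\,\gamma^{1+1/s}\leq\dF\,d\,e^{C_sd}.
\end{equation}
As before, this yields $\log T\leq(C_s+o(1))\,d^*$. Since $d^*\leq d_r$ by
Theorem~\ref{thm:upper}, for all $r>1$ and $\theta\in(0,1)$ we obtain
\begin{equation}
\frac{s}{\Lambda(-s)}\leq\liminf_{T\to\infty}\frac{d^*}{\log T}
\leq\limsup_{T\to\infty}\frac{d^*}{\log T}\leq\frac{r\theta}{|\Lambda(\theta)|}.
\end{equation}
The cumulant generating function $\Lambda$ is finite on $[-1,1]$, so it is
differentiable at $0$, with $\Lambda(0)=0$ and $\Lambda'(0)=-I$. Both outer terms
therefore tend to $1/I$ as $s\downarrow0$, $\theta\downarrow0$ and
$r\downarrow1$.
\end{proof}

\section{Numerical Example}\label{sec:example}

Consider the setting simulated in \cite{HV24}: a change from $\mathcal{N}(0,1)$
to $\mathcal{N}(1,1)$, with $T=10^4$ and $\dF=\dD=0.01$. Here
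$\Lambda(\theta)=\theta(\theta-1)/2$, so $C=1$, $I=1/2$ and $C_s=(1+s)/2$.

Because of its $o(1)$ terms, \eqref{eq:HV} certifies nothing at a fixed horizon.
Dropping them gives the nominal value $13.8$. In contrast, \eqref{eq:main} and
\eqref{eq:holder} can be evaluated as they stand, and a violation at some $d$
rules out all smaller $d$ too. At $d=11$, the left and right sides of
\eqref{eq:main} are about $9593$ and $6586$, so $d^*\geq12$. At $d=19$ and
$s=1/20$, the two sides of \eqref{eq:holder} are about $6530$ and $4082$, so
$d^*\geq20$. For comparison, \eqref{eq:upper} with $r=2$ and $\theta=0.3$ gives
$d_2\leq112$.

\section{Conclusion}\label{sec:conclusion}

We derived the latency lower bound of \cite{HV24} from one application of the
Cauchy--Schwarz inequality and one summation. The same argument gives bounds at
every horizon and, with a different exponent, the optimal constant $1/I$. Since
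the lower bound allows the detector to know $T$ and the TVT-CuSum test does not
use $T$, knowledge of the horizon has no effect on the first-order latency. The
example shows that the upper and lower bounds remain far apart at moderate
horizons, and narrowing this gap would require a finer analysis than the one
given here.

\end{document}
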